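\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{Sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{From Adaptive to Strong Monotonicity of Pairs:\\
Kernels of Affine Polyhedral Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Generalized Proximal Point Algorithm has a linear rate when the operator and the kernel form an adaptively strongly monotone pair. We ask whether this assumption covers more \emph{operators} than strong monotonicity with a bijective kernel does. For an affine map plus the subdifferential of a polyhedral sublinear function, it does not, as soon as the kernels are required to separate points. In fact, one strictly monotone kernel, even a discontinuous one, implies the existence of a strongly monotone kernel that is a bi-Lipschitz bijection. For linear complementarity problems, we deduce that hidden Minkowski matrices and their transposes have such kernels, and we determine exactly which matrices of order three have one. We also exhibit operators with a Lipschitz inverse whose only kernels are constant.
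\end{abstract}

{\bf Keywords.} Monotone pairs, adaptive strong monotonicity, Generalized Proximal Point Algorithm, linear complementarity, polyhedral fans

{\bf AMS Subject Classification.} 47H05, 49J53, 65K10, 90C33

\section{Introduction and Motivation}

Consider the inclusion
\begin{equation}\label{main}
0\in F(x),
\end{equation}
where $F:\R^n\rightrightarrows\R^n$ need not be monotone. Proximal methods remain available if one can find a \emph{kernel}, that is, a mapping $v$ for which the pair $(F,v)$ is monotone in the sense of \cite{ACL}. One then iterates the warped resolvent of \cite{BuiC}, which gives the Generalized Proximal Point Algorithm of \cite{LDT}:
\[
(\textbf{GPPA}):\qquad x_{k+1}\in(\gamma F+v)^{-1}(v(x_k)),\qquad \gamma>0.
\]
A linear rate was first obtained for strongly monotone pairs with a bijective kernel \cite{LDT}. Le, Mordukhovich and Th\'era \cite{LMoT} obtained one under \emph{adaptive} strong monotonicity, in which the lower bound $\alpha\|x-y\|^2$ is replaced by $\alpha\|v(x)-v(y)\|^2$ and $v$ need not be bijective.

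For Lipschitz kernels, this is a weaker condition on the pair. In \eqref{main}, however, only $F$ is given, and $v$ is ours to choose. This suggests the following question:
\begin{center}
\emph{Is adaptive strong monotonicity also a weaker condition on the operator?}
\end{center}
A constant map is an adaptively strongly monotone kernel of every operator, and with it one step of (\textbf{GPPA}) is problem \eqref{main} itself. The question therefore concerns kernels that distinguish points. We study it for
\begin{equation}\label{F}
F(x)=Mx+q+B(x),\qquad B:=\partial\sigma_P,
\end{equation}
where $M\in\R^{n\times n}$, $q\in\R^n$, and $\sigma_P$ is the support function of a nonempty convex polyhedron $P$. This class contains all linear complementarity problems and, up to a linear change of variables, the operator of \cite[Example~1]{LMoT}.

Our \emph{first goal} is to show that the answer for \eqref{F} is negative in every dimension (Theorem~\ref{upgrade}). If the adaptively strongly monotone kernels of $F$ jointly separate the points of $\dom F$, then $F$ has a strongly monotone kernel that is a positively homogeneous bi-Lipschitz bijection. The same conclusion follows from one strictly monotone kernel, with no modulus and no continuity. The range condition needed by (\textbf{GPPA}) is part of the conclusion. Moreover, the property is preserved when $M$ is transposed or slightly perturbed.

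Our \emph{second goal} is to find out which operators have this property. For complementarity problems, linear kernels capture exactly the diagonally stable matrices. Nonlinear kernels also capture the hidden Minkowski matrices, whose problems reduce to linear programs \cite{Man}, and the transposes of these matrices, which arise in polynomially bounded pivoting \cite{PC} (Theorem~\ref{hidden}). In dimension three we give a necessary and sufficient condition on the entries of $M$ (Theorem~\ref{three}). In the other direction, some operators $M+\sgn$ with a globally Lipschitz inverse have only constant kernels (Theorem~\ref{rigid}).

The closest earlier work on the existence of kernels is \cite{LMaT1}, which constructs linear kernels for matrices and, locally, for smooth maps with an invertible derivative. Diagonal kernels for complementarity problems appear in \cite[Example~4.1]{LMaT2}; see \cite{NV} for diagonal rescaling of such problems. Homogeneous monotone maps between cones are also studied in optimal transport \cite{CFT}, where they are gradients subject to a Monge--Amp\`ere equation. We are not aware of an earlier result that improves the regularity of an arbitrary kernel, or that excludes all nonlinear kernels. Our proofs borrow two classical devices: radial extension, as in the Alexander trick and in Brehm's extension theorem \cite{Bre}, and extension by reflection.

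Section~\ref{s2} translates the monotonicity of pairs into the language of fans. Section~\ref{s3} proves the main theorem. Section~\ref{s4} contains the existence and nonexistence results, and Section~\ref{s5} lists what remains open.

\section{Preliminaries}\label{s2}

We write $\Pi_Q$ and $N_Q$ for the projection onto a closed convex set $Q$ and for its normal cone. ``Homogeneous'' means positively homogeneous of degree one.

\begin{definition}[\cite{ACL,LDT,LMoT}]
Let $v:\R^n\to\R^n$ be any mapping. The pair $(F,v)$ is {\sc monotone}, and $v$ is a {\sc kernel} of $F$, if
\[
\ip{x^*-y^*}{v(x)-v(y)}\ge0\quad\text{for all }(x,x^*),(y,y^*)\in\gra F.
\]
The pair, or the kernel, is {\sc strongly monotone} if the left side is at least $\alpha\|x-y\|^2$, and {\sc adaptively strongly monotone} if it is at least $\alpha\|v(x)-v(y)\|^2$, for some $\alpha>0$. We call it {\sc strictly monotone} if the left side is positive whenever $x\ne y$.
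\end{definition}

Only the values of $v$ on $\dom F$ matter here, and a constant may be added to $v$. Without some structure on $F$, the result we are aiming at is false.

\begin{example}
For $F(x)=x^3$ on $\R$, the bijection $v=F$ is an adaptively strongly monotone kernel. A strongly monotone kernel would be increasing and would satisfy $v(x)-v(0)\ge\alpha/x$ for all $x>0$, which is impossible.
\end{example}

From now on $F$ has the form \eqref{F}. The choice $P=[-1,1]^n$ gives the componentwise sign $B=\sgn$, and $P=-\R^n_+$ gives $B=N_{\R^n_+}$.

A \emph{fan} $\Sigma$ is a nonempty finite family of polyhedral convex cones that contains the nonempty faces of its members, and in which any two members meet in a common face. We always require the union $K$ of the cones to be convex. All the cones have the same lineality space, and $\Sigma$ is \emph{pointed} if this space is $\{0\}$. For $a\in K$, the tangent cones at $a$ form the fan
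\[
\Sigma_a:=\{C+\R a\mid a\in C\in\Sigma\},
\]
whose union is $K+\R a$. We denote by $E_a$ the union of the cones of $\Sigma$ that do not contain $a$. It is closed, and $a\notin E_a$.

The fan attached to \eqref{F} is the normal fan $\Sigma=\{N_P(p)\mid p\in P\}$. Since $B=N_P^{-1}$, its union is $K=\dom F$. If $G$ is a nonempty face of $P$ and $C_G$ is the normal cone at its relative interior points, then
\begin{equation}\label{faces}
\spn C_G=(G-G)^\perp,\qquad \gra B=\bigcup_G\,(C_G\times G).
\end{equation}

\begin{definition}
A {\sc field} on $\Sigma$ is a map $v:K\to\R^n$ that is bounded on bounded sets and satisfies $v(C)\subset\spn C$ for all $C\in\Sigma$. For any map $v$, put
\[
[v](x,y):=\ip{M(x-y)}{v(x)-v(y)}.
\]
We say that $v$ is {\sc $M$-strict} if $[v](x,y)>0$ for $x\neq y$. It is {\sc $M$-strong} if $[v](x,y)\ge\mu\|x-y\|^2$, and {\sc $M$-cocoercive} if $[v](x,y)\ge\mu\|v(x)-v(y)\|^2$, for some modulus $\mu>0$.
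\end{definition}

Every $M$-cocoercive map is Lipschitz.

\begin{definition}
For a subspace $L$, let $M_L:=\Pi_LM|_L$, with $\det M_{\{0\}}:=1$. The matrix $M$ is {\sc coherent} on $\Sigma$ if the numbers $\det M_{\spn C}$, $C\in\Sigma$, are nonzero and have the same sign.
\end{definition}

Robinson's theorem \cite{Rob} states that, for a polyhedron $Q$, the normal map $M\Pi_Q+Id-\Pi_Q$ is a homeomorphism of $\R^n$ if and only if the numbers $\det M_L$ have one nonzero sign as $L$ runs through the direction spaces of the nonempty faces of $Q$. Its inverse is then Lipschitz. Coherence is invariant under transposition. Hence, if $M$ is coherent on $\Sigma$,
\begin{equation}\label{rob}
(M+N_C)^{-1}\text{ and }(M^T+N_C)^{-1}\text{ are single-valued on all of }\R^n\text{ for each }C\in\Sigma.
\end{equation}
An injective continuous piecewise affine map of $\R^n$ is a homeomorphism: it is open by invariance of domain, and its range is a finite union of polyhedra, hence closed. We also use Minty's theorem, the existence of maximally monotone extensions, the boundedness on bounded sets of a monotone map $\R^n\to\R^n$, and Kirszbraun's extension theorem; see \cite{BC}.

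\begin{lemma}\label{subdiv}
Let a convex set $D$ be a finite union of closed convex sets $D_i$, and let $W,T:D\to\R^n$. If
\[
\ip{x-y}{W(x)-W(y)}\ge\|T(x)-T(y)\|^2
\]
holds on each $D_i$, then it holds on $D$. Strict monotonicity of $W$ passes from the sets $D_i$ to $D$ as well.
\end{lemma}

\begin{proof}
Choose $0=t_0<\dots<t_m=1$ so that consecutive points $z_j=y+t_j(x-y)$ lie in a common $D_i$. Then
\[
\ip{x-y}{W(x)-W(y)}=\sum_j\frac{\ip{z_j-z_{j-1}}{W(z_j)-W(z_{j-1})}}{t_j-t_{j-1}}.
\]
This gives the second claim, and the first follows by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{reduce}
Let $\Sigma$ be the normal fan of $P$.
\begin{itemize}
\item[(a)] If $v$ is a kernel of $F$ with $v(0)=0$, then $v(C)\subset\spn C$ for all $C\in\Sigma$, and $[v]\ge0$ on $K\times K$. If the kernel is strictly monotone, then $v|_K$ is $M$-strict. If it is adaptively strongly monotone, then $v|_K$ is $M$-cocoercive.
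\item[(b)] If the kernel in {\rm(a)} is strictly monotone, then $F^{-1}$ is single-valued on all of $\R^n$, the map $v|_K$ is a field, and $M$ is coherent on $\Sigma$.
\item[(c)] If $F^{-1}$ is single-valued on all of $\R^n$, then every $M$-strong field, extended arbitrarily outside $K$, is a strongly monotone kernel of $F$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $x\in C_G$, $p,p'\in G$ and $0\le s<t\le1$. Both $p$ and $p'$ belong to $B(sx)\cap B(tx)$. Using them in either order, we obtain
\[
|\ip{p-p'}{v(tx)-v(sx)}|\le(t-s)\ip{Mx}{v(tx)-v(sx)}.
\]
Summing over a partition of $[0,1]$ into $m$ equal parts gives $|\ip{p-p'}{v(x)}|\le\ip{Mx}{v(x)}/m$. Letting $m\to\infty$, we get $v(x)\in\spn C_G$ by \eqref{faces}. For $x,y\in N_P(p)$, the inequalities for $[v](x,y)$ follow by selecting $p$ in both $B(x)$ and $B(y)$. Lemma~\ref{subdiv} with $W=M^Tv$ extends them to $K$.

(b) Strictness gives $F(x)\cap F(y)=\varnothing$ for $x\ne y$. Since $z\mapsto(z-\Pi_Pz,\Pi_Pz)$ is a bijection of $\R^n$ onto $\gra B$, the piecewise affine map
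\begin{equation}\label{Phi}
\Phi(z):=M(z-\Pi_Pz)+q+\Pi_Pz
\end{equation}
is injective, hence onto. This proves the claim on $F^{-1}$. The map $v\circ F^{-1}$ is monotone on $\R^n$, so it is bounded on bounded sets. The same then holds for $v|_K$, because $v(x)=(v\circ F^{-1})(Mx+q+p)$ on $N_P(p)$.

Now let $C=N_P(p)$, and suppose that $Mx+d=Mx'+d'$ with $d\in N_C(x)$ and $d'\in N_C(x')$. The vector $d$ is tangent to $P$ at $p$ and orthogonal to $x$. Thus $p+td\in B(tx)$ for small $t>0$, and likewise $p+td'\in B(tx')$. Then $F(tx)$ meets $F(tx')$, so $x=x'$. The normal map of $C$ is therefore injective, and Robinson's theorem shows that all faces of $C$ give determinants of one nonzero sign. All the cones share their smallest face, so $M$ is coherent.

(c) The polyhedra $D_G:=MC_G+q+G$ cover $\R^n$. If $y,y'\in D_G$, $x=F^{-1}(y)$ and $x'=F^{-1}(y')$, then \eqref{faces} gives
\[
\ip{y-y'}{v(x)-v(x')}=[v](x,x')\ge\mu\|x-x'\|^2.
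\]
Apply Lemma~\ref{subdiv} with $W=v\circ F^{-1}$ and $T=\sqrt\mu\,F^{-1}$.
\end{proof}

\section{From Strict to Strong Monotonicity}\label{s3}

The proof is by induction on the dimension and uses three operations on fields. Radial extension turns strict monotonicity into a quadratic lower bound in one direction. That bound pays for gluing together the local fields supplied by the induction hypothesis. Finally, inversion turns strong monotonicity into Lipschitz continuity.

For a locally bounded map $v$, let $\bar v(x)$ be the convex hull of all limits $\lim v(x_k)$, where $x_k\to x$ in the domain of $v$. An inequality $[v](x,y)\ge\mu\|x-y\|^2$ with $\mu\ge0$ remains valid when $v(x)$ and $v(y)$ are replaced by elements of $\bar v(x)$ and $\bar v(y)$. If $v$ is an $M$-strict field, we even have
\begin{equation}\label{barstrict}
\ip{M(x-y)}{u-w}>0\quad\text{for }x\ne y,\ u\in\bar v(x),\ w\in\bar v(y).
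\end{equation}
Indeed, with $d=M(x-y)$,
\[
\ip du\ge\ip d{v(\tfrac{2x+y}3)}>\ip d{v(\tfrac{x+2y}3)}\ge\ip dw.
\]
By compactness, \eqref{barstrict} implies that, for all $a\in K$ and $R>0$,
\begin{equation}\label{sphere}
\inf\{[v](x,a)\mid x\in K,\ \|x-a\|=R\}>0.
\end{equation}

\begin{lemma}[Radial extension]\label{cone}
Let $0<r<R$ and $\Omega=\{x\in K\mid r\le\|x\|\le R\}$. Let $v:\Omega\to\R^n$ be bounded, with $v(C\cap\Omega)\subset\spn C$ for all $C\in\Sigma$. Suppose that, for some $c>0$,
\[
\ip{Mx}{v(x)}<c\ \text{ if }\|x\|=r,\qquad \ip{Mx}{v(x)}>c\ \text{ if }\|x\|=R.
\]
Then there are a homogeneous field $\hat v$ and a homogeneous function $h$ on $K$, with $\|x\|/R\le h(x)\le\|x\|/r$, that have the following properties. Whenever $h(\xi)=h(\xi')=1$ and $s,t\ge0$, we have $\hat v(\xi)\in\bar v(\xi)$, $\ip{M\xi}{\hat v(\xi)}=c$, and
\begin{equation}\label{key}
[\hat v](s\xi,t\xi')=c(s-t)^2+st\,[\hat v](\xi,\xi').
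\end{equation}
\end{lemma}

\begin{proof}
Each ray of $K$ meets $\Omega$ in a segment. The parts of this segment on which $\ip{Mx}{v(x)}<c$ and $\ip{Mx}{v(x)}\ge c$ are nonempty, so their closures share a point $\xi$. Along the segment we obtain limits $u^\pm$ of $v$ at $\xi$ with $\ip{M\xi}{u^-}\le c\le\ip{M\xi}{u^+}$. Choose $u\in[u^-,u^+]$ with $\ip{M\xi}u=c$, and set $h(s\xi):=s$ and $\hat v(s\xi):=su$ for $s\ge0$. The vector $u$ lies in the span of every cone containing the ray, so $\hat v$ is a field. Both sides of \eqref{key} are equal to
\[
c(s^2+t^2)-st\big(\ip{M\xi}{\hat v(\xi')}+\ip{M\xi'}{\hat v(\xi)}\big).\qedhere
\]
\end{proof}

\begin{lemma}[Localization]\label{local}
Let $v$ be an $M$-strict field on $\Sigma$, and let $a\in K\setminus\{0\}$.
\begin{itemize}
\item[(a)] There is an $M$-strict field on $\Sigma_a$.
\item[(b)] There are a field $v^a$ on $\Sigma$ and a bounded function $\theta:K\to\R_+$ such that $\theta=0$ on $E_a$, $\theta$ is bounded away from zero near $a$, and
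\[
[v^a](x,y)\ge(\theta(x)-\theta(y))^2\quad\text{for all }x,y\in K.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Choose $R>0$ so small that the closed ball of radius $R$ about $a$ misses $E_a$ and that, within this ball, each cone $C\ni a$ coincides with $C+\R a$. We apply Lemma~\ref{cone} to the fan $\Sigma_a$ and the map $x\mapsto v(a+x)-v(a)$. A suitable $c$ exists by \eqref{sphere}, and then a suitable $r$ exists by boundedness. For $h(\xi)=1$, the resulting field satisfies
\begin{equation}\label{inbar}
v(a)+\hat v(\xi)\in\bar v(a+\xi).
\end{equation}
By \eqref{barstrict} and \eqref{key}, $\hat v$ is $M$-strict. This proves (a).

For $x\in K-a$, define
\[
v^a(a+x):=\begin{cases}v(a)+\hat v(x)&\text{if }h(x)\le1,\\ v(a+x)&\text{if }h(x)>1,\end{cases}
\qquad \theta(a+x):=\sqrt c\,\max\{1-h(x),0\}.
\]
If $h(x)\le1$, then $\|x\|\le R$, so every cone containing $a+x$ contains $a$. Hence $v^a$ is a field and $\theta=0$ on $E_a$. The lower bound near $a$ follows from $h(x)\le\|x\|/r$.

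For two points with $h\le1$, the required inequality follows from \eqref{key}. For two points with $h>1$, it follows from $[v]\ge0$. It remains to compare $a+s\xi$ with $a+y$, where $y=t\xi'$, $h(\xi)=h(\xi')=1$ and $0\le s\le1<t$. Put $w:=v(a+y)-v(a)$. Comparing $a+y$ with $a+\xi'$ by means of \eqref{inbar} gives $\ip{M\xi'}w\ge c$, so $\ip{My}w\ge c$. Expanding the products, we find
\[
\ip{M(y-s\xi)}{w-s\hat v(\xi)}
=s\ip{M(y-\xi)}{w-\hat v(\xi)}+(1-s)\big(\ip{My}w-sc\big).
\]
The first term on the right is nonnegative by \eqref{inbar}, and the second is at least $c(1-s)^2$.
\end{proof}

\begin{lemma}[Gluing]\label{glue}
Let $\Sigma$ be pointed with $K\ne\{0\}$. Suppose that for each $a\in K\setminus\{0\}$ there is a Lipschitz $M$-strong field $u_a$ on $\Sigma_a$.
\begin{itemize}
\item[(a)] If $\Sigma$ carries an $M$-strict field $v$, then it carries a homogeneous $M$-strong field.
\item[(b)] If $\Sigma$ carries an $M$-cocoercive field $v$ that maps every cone into itself and vanishes only at $0$, then it carries a Lipschitz homogeneous $M$-strong field.
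\end{itemize}
\end{lemma}

\begin{proof}
Scale the fields $u_a$ to have modulus one. In both cases $v(0)=0$, and $\ip{Mx}{v(x)}$ has a positive infimum over the unit vectors of $K$. Hence there are $r\in(0,1)$ and $c_0>0$ with
\begin{equation}\label{sep}
\sup_{x\in K,\,\|x\|=r}\ip{Mx}{v(x)}<c_0<\inf_{x\in K,\,\|x\|=1}\ip{Mx}{v(x)}.
\end{equation}
Let $\Omega:=\{x\in K\mid r\le\|x\|\le1\}$. We claim that there are points $a_1,\dots,a_m\in K\setminus\{0\}$, functions $\theta_i\ge0$ that are bounded on $\Omega$ and vanish on $E_{a_i}$, a field $v_0$, and a number $\eta>0$ such that
\begin{equation}\label{cut}
\sum_i\theta_i(x)^2\ge2\eta,\qquad [v_0](x,y)\ge\sum_i(\theta_i(x)-\theta_i(y))^2\qquad(x,y\in\Omega).
\end{equation}
In case (a), use Lemma~\ref{local}(b) and the compactness of $\Omega$, and take $v_0=\sum_iv^{a_i}$. In case (b), consider the Lipschitz functions $\dist(v(\cdot),E_a)$ for $a\in K\setminus\{0\}$. Each of them vanishes on its set $E_a$, and the one with $a=v(x)$ is positive at $x$. Choose finitely many by compactness, and let $v_0$ be a large multiple of $v$. This proves the claim.

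The map $\theta_i^2u_{a_i}$ sends $C\cap\Omega$ into $\spn C$ if $a_i\in C$, and it vanishes there otherwise. Let $\beta:=\|M\|\max_i\sup_\Omega\|u_{a_i}\|$. Fix $x,y\in\Omega$, and put $\tau_i:=(\theta_i(x)^2+\theta_i(y)^2)/2$. We have
\[
\theta_i(x)^2u_{a_i}(x)-\theta_i(y)^2u_{a_i}(y)
=\tau_i\big(u_{a_i}(x)-u_{a_i}(y)\big)+\big(\theta_i(x)^2-\theta_i(y)^2\big)\frac{u_{a_i}(x)+u_{a_i}(y)}2
\]
and $\theta_i(x)+\theta_i(y)\le2\sqrt{\tau_i}$. Therefore
\begin{align*}
[\theta_i^2u_{a_i}](x,y)&\ge\tau_i\|x-y\|^2-2\beta\sqrt{\tau_i}\,\|x-y\|\,|\theta_i(x)-\theta_i(y)|\\
&\ge\tfrac12\tau_i\|x-y\|^2-2\beta^2(\theta_i(x)-\theta_i(y))^2.
\end{align*}
By \eqref{cut}, for every $\lambda>0$ the map
\[
w:=\lambda v+2\beta^2v_0+\sum_i\theta_i^2u_{a_i}
\]
satisfies $[w](x,y)\ge\eta\|x-y\|^2$ on $\Omega$. For large $\lambda$, \eqref{sep} allows us to apply Lemma~\ref{cone} to $w$ with $c=\lambda c_0$. The resulting homogeneous field satisfies
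\begin{equation}\label{what}
[\hat w](s\xi,t\xi')\ge c(s-t)^2+\eta st\|\xi-\xi'\|^2.
\end{equation}
For vectors $z,z'$ of norm at most $\rho$ and for $s,t\ge0$, we have
\begin{equation}\label{elem}
\|sz-tz'\|^2\le2\rho^2(s-t)^2+2st\|z-z'\|^2.
\end{equation}
To see this, assume $t\le s$ and write $sz-tz'=(s-t)z+t(z-z')$. Taking $z=\xi$ and $z'=\xi'$ shows that $\hat w$ is $M$-strong.

In case (b), $w$ is Lipschitz on $\Omega$, so $\hat w(\xi)=w(\xi)$. Combining \eqref{what} with \eqref{elem} for $z=w(\xi)$ and $z'=w(\xi')$ shows that $\hat w$ is also $M$-cocoercive, hence Lipschitz.
\end{proof}

\begin{lemma}[Inversion]\label{invert}
Let $M$ be coherent on $\Sigma$, and let $v$ be a homogeneous $M$-strong field with modulus $\mu$. Then there is an $M^T$-cocoercive field $v^\sharp$ that maps every cone into itself, vanishes only at $0$, and satisfies
\begin{equation}\label{sharp}
\ip{M(v^\sharp(u)-x)}{u-v(x)}\ge\mu\|v^\sharp(u)-x\|^2\quad\text{for all }u,x\in K.
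\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be a maximally monotone extension of the monotone map $M^Tv-\mu Id$ on $K$. By Minty's theorem, the map
\[
v^\sharp(u):=(A+\mu Id)^{-1}(M^Tu)
\]
is well defined. The strong monotonicity of $A+\mu Id$ gives \eqref{sharp} and the $M^T$-cocoercivity.

Let $u\in C\in\Sigma$. By \eqref{rob}, there is $x\in C$ with $d:=M(v^\sharp(u)-x)\in N_C(x)$. Then $\ip du\le0$. The face $C\cap d^\perp$ belongs to $\Sigma$ and contains $x$, so $\ip d{v(x)}=0$. Now \eqref{sharp} forces $v^\sharp(u)=x\in C$.

Suppose further that $v^\sharp(u)=0$. Replacing $x$ by $tx$ in \eqref{sharp}, dividing by $t$, and letting $t\downarrow0$ gives $\ip x{M^Tu}\le0$ for all $x\in C$. Thus $M^Tu$ is a value of $M^T+N_C$ at both $0$ and $u$. By \eqref{rob}, $u=0$.
\end{proof}

\begin{lemma}\label{induct}
Suppose that $M$ is coherent on $\Sigma$ and that $\Sigma$ carries an $M$-strict field $v$. Then $\Sigma$ carries a Lipschitz homogeneous $M$-strong field and a Lipschitz homogeneous $M^T$-strong field.
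\end{lemma}

\begin{proof}
We use induction on $n$. There is nothing to prove if $K=\{0\}$, and in particular if $n=0$.

\emph{Case 1: the lineality space $L$ is not $\{0\}$.} Write vectors and matrices in blocks according to $L\oplus L^\perp$. The block $M_{11}=M_L$ is invertible by coherence. With $\widetilde M:=M_{22}-M_{21}M_{11}^{-1}M_{12}$, we have
\begin{equation}\label{schur}
\ip{Mx}u=\ip{(Mx)_1}{u_1+M_{11}^{-T}M_{21}^Tu_2}+\ip{\widetilde Mx_2}{u_2}.
\end{equation}
The cones $C\cap L^\perp$ form a fan in $L^\perp$, on which $\widetilde M$ is coherent by Schur's determinant formula. By \eqref{schur}, the map $x_2\mapsto v_2(-M_{11}^{-1}M_{12}x_2,x_2)$ is an $\widetilde M$-strict field on this fan. The induction hypothesis provides a Lipschitz homogeneous $\widetilde M$-strong field $\widetilde w$. Set
\[
w(x):=\big((Mx)_1-M_{11}^{-T}M_{21}^T\widetilde w(x_2),\ \widetilde w(x_2)\big).
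\]
This is a Lipschitz homogeneous field on $\Sigma$, and \eqref{schur} gives
\[
[w](x,y)\ge\|(M(x-y))_1\|^2+\mu\|x_2-y_2\|^2.
\]
Since $x\mapsto((Mx)_1,x_2)$ is invertible, $w$ is $M$-strong. The Schur complement of $M^T$ is $\widetilde M^T$, so the same lifting turns the $\widetilde M^T$-strong field into an $M^T$-strong one.

\emph{Case 2: $\Sigma$ is pointed.} Let $a\in K\setminus\{0\}$. The fan $\Sigma_a$ is not pointed, $M$ is coherent on it, and it carries an $M$-strict field by Lemma~\ref{local}(a). By Case~1, the local fields required in Lemma~\ref{glue} exist for both $M$ and $M^T$.

Lemma~\ref{glue}(a) now gives a homogeneous $M$-strong field on $\Sigma$. Lemma~\ref{invert}, followed by Lemma~\ref{glue}(b) for $M^T$, gives a Lipschitz homogeneous $M^T$-strong field. Repeating these last two steps with $M$ and $M^T$ interchanged gives a Lipschitz homogeneous $M$-strong field.
\end{proof}

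We can now prove the main result.

\begin{theorem}\label{upgrade}
For an operator $F$ of the form \eqref{F}, the following assertions are equivalent:
\begin{itemize}
\item[(a)] $F$ has a strictly monotone kernel.
\item[(b)] For any distinct $x,y\in\dom F$, there is an adaptively strongly monotone kernel $v$ of $F$ with $v(x)\ne v(y)$.
\item[(c)] $F$ has a strongly monotone kernel $v$ that is a homogeneous bi-Lipschitz bijection of $\R^n$ and satisfies $B\circ v=B$ and $\ran(\gamma F+v)=\R^n$ for all $\gamma>0$.
\end{itemize}
For fixed $P$, the set of matrices $M$ for which these assertions hold is open and is invariant under transposition.
\end{theorem}

\begin{proof}
(c)$\Rightarrow$(b). A Lipschitz strongly monotone kernel is adaptively strongly monotone.

(b)$\Rightarrow$(a). By Lemma~\ref{reduce}(a), each kernel in (b) is Lipschitz on $K$. Normalize it to vanish at $0$ and to be $1$-Lipschitz on $K$. The relatively open sets $\{(x,y)\mid v(x)\ne v(y)\}$ cover the complement of the diagonal in $K\times K$. Countably many of them, given by kernels $v_k$, already do so. Then $\sum_k2^{-k}v_k$ converges on $K$ and defines a strictly monotone kernel.

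(a)$\Rightarrow$(c). Lemmas~\ref{reduce} and~\ref{induct} give a Lipschitz homogeneous $M$-strong field $v$, and this field is a strongly monotone kernel. Let $x\in N_P(p)$ and $p'\in P=B(0)$. Comparing $tx$ with $0$ gives $\ip{tMx+p-p'}{v(x)}\ge0$ for all $t>0$. Letting $t\downarrow0$, we obtain $v(x)\in N_P(p)$. Thus $v$ maps every cone into itself.

Let $v^\sharp$ be as in Lemma~\ref{invert}. Taking $u=v(x)$ in \eqref{sharp} gives $v^\sharp(v(x))=x$. Conversely, let $u\in C\in\Sigma$ and $z:=v^\sharp(u)\in C$. Use \eqref{sharp} with $x=z+t(y-z)$ for $y\in C$, divide by $t$, and let $t\downarrow0$. This yields
\[
d:=M^T(u-v(z))\in N_C(z).
\]
Since $v$ maps the face $C\cap d^\perp$ into itself, we also have $d\in N_C(v(z))$. Hence $M^Tu$ is a value of $M^T+N_C$ at both $u$ and $v(z)$, and \eqref{rob} gives $u=v(z)$.

Therefore $v$ is a bi-Lipschitz bijection of $K$ that maps every cone onto itself. It follows that $B(v(x))=B(x)$ for $x\in K$. Every face of $K$ is a union of cones of $\Sigma$, so $N_K(v(x))=N_K(x)$ as well. Extend $v$ to $\R^n$ by
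\[
v(x):=v(\Pi_Kx)+x-\Pi_Kx.
\]
The same formula with $v^\sharp$ defines the inverse. The extension is thus a homogeneous bi-Lipschitz bijection with $B\circ v=B$. The monotone map $v\circ F^{-1}$ is continuous, since $F^{-1}=(Id-\Pi_P)\circ\Phi^{-1}$ with $\Phi$ as in \eqref{Phi}. By Minty's theorem $\gamma Id+v\circ F^{-1}$ is onto, and its range is $\ran(\gamma F+v)$. This proves (c).

Being Lipschitz, this kernel remains strongly monotone when $M$ is slightly perturbed. Finally, let $u=v(x)$, $u'=v(x')$, $p\in B(u)=B(x)$ and $p'\in B(u')=B(x')$. Then
\[
\ip{M^T(u-u')+p-p'}{x-x'}\ge[v](x,x').
\]
Hence $v^{-1}$ is a strictly monotone kernel of the operator \eqref{F} with matrix $M^T$.
\end{proof}

\begin{remark}
Let $v$ be as in (c), with adaptive modulus $\alpha$, and let $\ell$ be a Lipschitz constant of both $v$ and $v^{-1}$. Let $x^*$ be the zero of $F$. By \cite[Theorem~2(a)]{LMoT}, a step of (\textbf{GPPA}) multiplies $\|v(x)-v(x^*)\|$ by at most $\kappa=(1+2\gamma\alpha)^{-1/2}$. If each step is perturbed by an error of norm at most $\delta$, it follows that
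\[
\|x_k-x^*\|\le\ell^2\Big(\kappa^k\|x_0-x^*\|+\frac\delta{1-\kappa}\Big).
\]
So, under (a) alone, some kernel makes the iterates themselves converge linearly up to $O(\delta)$, without regularization.
\end{remark}

\section{Operators With and Without Kernels}\label{s4}

We first take $B=N_{\R^n_+}$. Then \eqref{main} is the linear complementarity problem
\begin{equation}\label{lcp}
x\in X_q:=\{y\ge0\mid My+q\ge0\},\qquad\ip x{Mx+q}=0.
\end{equation}
Let $\V$ be the class of matrices for which the assertions of Theorem~\ref{upgrade} hold; it does not depend on $q$. The fan consists of the faces of $\R^n_+$, so coherence means that all principal minors are positive. Every member of $\V$ is therefore a P-matrix. By Lemma~\ref{reduce}(a), a linear kernel is diagonal. It follows that a strictly monotone linear kernel exists exactly when $M$ is \emph{diagonally stable}, that is, when $DM+M^TD$ is positive definite for some positive diagonal matrix $D$.

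A P-matrix $M$ is \emph{hidden Minkowski} if there are matrices $Z_1,Z_2$ with nonpositive off-diagonal entries and vectors $r,s\ge0$ such that
\begin{equation}\label{hz}
MZ_1=Z_2,\qquad Z_1^Tr+Z_2^Ts>0.
\end{equation}
Mangasarian \cite{Man} proved that if \eqref{hz} holds and $X_q\ne\varnothing$, then the function $\ip{r+M^Ts}{\cdot}$ attains its minimum on $X_q$, and every minimizer solves \eqref{lcp}. The next result shows that $\V$ is the class obtained when this linear program is replaced by a strictly monotone variational inequality.

\begin{theorem}\label{hidden}
A P-matrix $M$ belongs to $\V$ if and only if there is a strictly monotone map $W:\R^n_+\to\R^n$ such that, for every $q$, the solution $x$ of \eqref{lcp} satisfies
\begin{equation}\label{vi}
\ip{W(x)}{y-x}\ge0\quad\text{for all }y\in X_q.
\end{equation}
In particular, $\V$ contains all hidden Minkowski matrices and their transposes.
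\end{theorem}

\begin{proof}
If $v$ is as in Theorem~\ref{upgrade}(c) and $x\ge0$, then $v(x)$ is nonnegative and has the same support as $x$. The map $W=M^Tv$ is strictly monotone. At the solution of \eqref{lcp}, it satisfies $\ip{W(x)}{y-x}=\ip{v(x)}{My+q}\ge0$ for all $y\in X_q$.

Conversely, given $x\ge0$, choose $q$ so that $(Mx+q)_i$ equals $0$ if $x_i>0$ and equals $1$ otherwise. Then $x$ solves \eqref{lcp}. By \eqref{vi} and linear programming duality, there are vectors $v(x),\nu(x)\ge0$ with
\begin{equation}\label{kkt}
W(x)=M^Tv(x)+\nu(x),\qquad\ip{\nu(x)}x=0,\qquad v_i(x)=0\ \text{ if }x_i=0.
\end{equation}
The pair $(N_{\R^n_+},v)$ is then monotone, and for $x\ne y$,
\[
[v](x,y)=\ip{x-y}{W(x)-W(y)}+\ip{\nu(x)}y+\ip{\nu(y)}x>0.
\]
Thus $v$ is a strictly monotone kernel. It may be discontinuous, which Theorem~\ref{upgrade} allows.

If \eqref{hz} holds, then for small $\epsilon>0$ it also holds with $r+\epsilon x/(1+\|x\|)$ in place of $r$, for all $x\ge0$. Mangasarian's theorem and the uniqueness of the solution of \eqref{lcp} give \eqref{vi} for the strictly monotone map
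\[
W(x)=r+M^Ts+\frac{\epsilon x}{1+\|x\|}.
\]
The transposes are covered by the last assertion of Theorem~\ref{upgrade}.
\end{proof}

For a P-matrix $M$ and $i\ne j$, put
\[
g_{ij}:=\sqrt{M_{ii}M_{jj}}+\sqrt{M_{ii}M_{jj}-M_{ij}M_{ji}},\qquad
\omega_{ij}:=\frac{\max\{M_{ij},0\}}{g_{ij}}.
\]

\begin{theorem}\label{three}
A matrix $M\in\R^{3\times3}$ belongs to $\V$ if and only if it is a P-matrix and
\begin{equation}\label{cycle}
\omega_{12}\omega_{23}\omega_{31}<1,\qquad\omega_{13}\omega_{32}\omega_{21}<1.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $M$ is a P-matrix.

\emph{Step 1: the axes.} Suppose that $v(se_i)=d_ise_i$ for $s\ge0$, where $d_i>0$. Then
\begin{equation}\label{axes}
[v](se_i,te_j)=d_iM_{ii}s^2+d_jM_{jj}t^2-(d_iM_{ij}+d_jM_{ji})st.
\end{equation}
This form is positive on $\R^2_+\setminus\{0\}$ if and only if $d_iM_{ij}+d_jM_{ji}<2\sqrt{d_id_jM_{ii}M_{jj}}$. Put
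\[
a:=\frac{M_{ij}}{g_{ij}}\sqrt{\frac{d_i}{d_j}},\qquad b:=\frac{M_{ji}}{g_{ij}}\sqrt{\frac{d_j}{d_i}}.
\]
Then $1+ab=2\sqrt{M_{ii}M_{jj}}/g_{ij}<2$, and the condition reads $(1-a)(1-b)>0$. Since $ab<1$, it is equivalent to $a<1$ and $b<1$. Consequently, all the forms \eqref{axes} are positive on $\R^2_+\setminus\{0\}$ if and only if
\begin{equation}\label{pot}
\omega_{ij}\sqrt{d_i}<\sqrt{d_j}\quad\text{for all }i\ne j.
\end{equation}
System \eqref{pot} has a positive solution exactly when the product of the weights $\omega_{ij}$ along every directed cycle is less than one. For the sufficiency, increase all weights slightly and let $\sqrt{d_j}$ be the largest product along a path, possibly empty, that ends at $j$. Cycles of length two satisfy the requirement because $ab<1$. Hence \eqref{pot} is solvable if and only if \eqref{cycle} holds.

The kernel in Theorem~\ref{upgrade}(c) has the above form on the axes, so \eqref{cycle} is necessary. Conversely, if \eqref{cycle} holds, we have obtained a Lipschitz $M$-strong map on the union of the three nonnegative half-axes.

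\emph{Step 2: adding a facet.} Let $X$ be the union of the three half-axes and some facets of $\R^3_+$. Suppose that $v$ has been extended to a Lipschitz $M$-strong map on $X$ such that, for every $j$, $v_j(x)=0$ whenever $x_j=0$. We extend it to the facet $\{x\ge0\mid x_i=0\}$, keeping these properties.

First we show that there are $\eta,\ell>0$ with
\begin{equation}\label{comp}
\eta x_i\le v_i(x)\le\ell x_i\quad\text{on }X.
\end{equation}
The upper bound follows by comparing $x$ with $x-x_ie_i\in X$. The lower bound is clear on the axes. Let $x$ lie in a facet of $X$ spanned by $e_i$ and $e_j$. Take $z\in\spn\{e_i,e_j\}$ with $(Mz)_i=1$ and $(Mz)_j=0$. Then $z_i>0$, because $M$ is a P-matrix. Let $y=x-tz$, $t\ge0$, be the first point of this half-line that lies on an axis. We have
\[
t\big(v_i(x)-v_i(y)\big)=[v](x,y)\ge\mu t^2z_i^2,
\]
so $v_i(x)\ge d_iy_i+\mu z_i(x_i-y_i)$. This proves \eqref{comp}.

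Let $\sigma:=1/(M^{-1})_{ii}>0$, and define the oblique reflections
\[
Ux:=x-2\sigma x_iM^{-1}e_i,\qquad U'u:=u-2\sigma u_iM^{-T}e_i.
\]
Both are involutions that change the sign of the $i$th coordinate and fix the plane on which it vanishes. Direct computation gives
\[
\ip{MUx}{U'u}=\ip{Mx}u,\qquad\ip{MUx}u=\ip{Mx}{U'u}=\ip{Mx}u-2\sigma x_iu_i.
\]
Extend $v$ to $X\cup UX$ by $v(Uy):=U'v(y)$. This is consistent, since $v_i(y)=0$ when $y_i=0$. On $UX$ the extension is Lipschitz and $M$-strong. For $x,y\in X$, \eqref{comp} gives
\[
[v](x,Uy)=[v](x,y)+2\sigma\big(x_iv_i(y)+y_iv_i(x)\big)\ge\mu\|x-y\|^2+4\sigma\eta x_iy_i.
\]
The vectors $Uy-y$ and $U'v(y)-v(y)$ have norms bounded by a constant times $y_i$. Also
\[
y_i^2\le\|x-y\|^2+4x_iy_i,\qquad y_i\le x_i+y_i\le\|x-Uy\|.
\]
The first inequality shows that $v$ is $M$-strong on $X\cup UX$, and the second shows that it is Lipschitz there.

For small $\lambda>0$, the map $Id-\lambda M^Tv$ is therefore a strict contraction on $X\cup UX$. Extending it by Kirszbraun's theorem, we obtain a Lipschitz $M$-strong extension $\tilde v$ of $v$ to $\R^3$. The map
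\[
\tfrac12\big(\tilde v+U'\circ\tilde v\circ U\big)
\]
is again such an extension, and its $i$th coordinate vanishes on the plane $x_i=0$. On the new facet, the conditions on the other coordinates involve only the axes, where they already hold.

After the third facet has been added, the last extension restricts to an $M$-strong field on $\R^3_+$. By \eqref{rob} and Lemma~\ref{reduce}(c), $M\in\V$.
\end{proof}

\begin{example}
The class $\V$ is larger than the union of the diagonally stable matrices, the hidden Minkowski matrices, and their transposes. Let
\[
M=\begin{bmatrix}2&3&10\\1&2&3\\-6&1&2\end{bmatrix}.
\]
Its principal minors of order two are $1$, $64$ and $1$, and its determinant is $72$. The products in \eqref{cycle} are $0$ and $1/9$, so $M\in\V$.

For a diagonal matrix $D$, the values of $\ip{Mx}{Dx}$ at $(1,-2,1)$ and $(1,0,-1)$ are $6(d_1-d_3)$ and $-8(d_1-d_3)$. Thus $M$ is not diagonally stable.

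If \eqref{hz} held, the vector $c=r+M^Ts$ would be nonzero, since $Z_1^Tc>0$, and \eqref{vi} would hold with $W\equiv c$. Then \eqref{kkt} at $x=e_i$ would give $c_i\ge0$ and $c_j\ge M_{ij}c_i/2$. Since $M_{13}M_{32}M_{21}=10>8$, this forces $c=0$, a contradiction. The same argument applies to $M^T$.
\end{example}

Our last result shows that well-posedness of \eqref{main}, even together with monotonicity of $F$, does not guarantee a nonconstant adaptively strongly monotone kernel.

\begin{theorem}\label{rigid}
Let $B=\sgn$ or $B=N_{\R^3_+}$, and let $F$ be given by \eqref{F} with
\[
M=\begin{bmatrix}1&t&0\\0&1&t\\t&0&1\end{bmatrix},\qquad t\ge0.
\]
Then $F^{-1}$ is single-valued and Lipschitz on $\R^3$, and the following assertions hold:
\begin{itemize}
\item[(a)] If $t<2$, then $Id$ is a strongly monotone kernel.
\item[(b)] If $t=2$, then $F$ is monotone, but every adaptively strongly monotone kernel is constant on $\dom F$.
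\item[(c)] If $t>2$, then every kernel is constant on $\dom F$.
\end{itemize}
\end{theorem}

\begin{proof}
The matrix $M$ is a P-matrix, and hence so is $M^{-1}$. With $\Phi$ as in \eqref{Phi}, the map $M^{-1}(\Phi-q)$ is the normal map of $M^{-1}$ on $P$. Robinson's theorem gives the claim on $F^{-1}$. The symmetric part of $M$ has the eigenvalues $1+t$ and $1-t/2$. This proves (a) and the first part of (b).

Let $v$ be a kernel with $v(0)=0$, and fix $s>0$. By Lemma~\ref{reduce}(a), $v(se_i)=b_ie_i$ with $b_i\ge0$. Reading the indices modulo three, we have
\[
\sum_{i=1}^3[v](se_i,se_{i+1})=s\sum_{i=1}^3\big((1-t)b_i+b_{i+1}\big)=s(2-t)(b_1+b_2+b_3).
\]
In case (c) the left side is nonnegative. In case (b) it is at least $2\mu(b_1^2+b_2^2+b_3^2)$ for some $\mu>0$. In both cases, $v$ vanishes on the three nonnegative half-axes.

Let $x\in\dom F$. Letting $s\to\infty$ in $[v](x,se_j)\ge0$ gives $M^Tv(x)\le0$. If $B=\sgn$, then $x\mapsto-v(-x)$ is a kernel of the same kind. Hence also $M^Tv(x)\ge0$, and $v(x)=0$. If $B=N_{\R^3_+}$, comparison with $F(0)=q-\R^3_+$ gives $v(x)\ge0$. Then $0\le v(x)\le M^Tv(x)\le0$.
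\end{proof}

\section{Concluding Remarks and Future Research}\label{s5}

For the operators \eqref{F} we have obtained an alternative. Either there is a bi-Lipschitz strongly monotone kernel, or there are two points of the domain that no adaptively strongly monotone kernel distinguishes. Within this class, the additional reach of adaptive strong monotonicity thus comes entirely from operators whose adaptive kernels must all identify some fixed pair of points. Both cases occur among well-posed problems in $\R^3$.

Theorem~\ref{upgrade} is an existence result. Its proof gives no bound on the condition number of the kernel and says nothing about the cost of evaluating the warped resolvent. Explicit kernels for hidden Minkowski matrices would be a natural next step. We also do not know the analogue of Theorem~\ref{three} for $B=\sgn$, or whether Theorem~\ref{upgrade} extends to the second-order and semidefinite cones.

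\end{document}
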